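# The Price of Lead Time in Robust Lost-Sales Systems: A Sharp Constant and a Closed-Form Policy

Claude

*Autonomous unpublished manuscript*

We study a lost-sales inventory system with a constant lead time $l\ge1$, holding cost $h$ and lost-sales penalty $u$, in which only the mean $\mu$ and variance $\sigma^2$ of demand are known. We ask by what factor the lead time can raise Scarf's zero-lead-time cost $\sigma\sqrt{uh}$ when the firm may use any policy. The answer is $\sqrt{2(l+1)/(l+2)}$. A closed-form policy guarantees this factor for all parameter values: order the average of the latest sales and the last $l$ orders. For each $l$, the constant is the best possible for independent and identically distributed (iid) demands. It is approached when $u/h$ and $\sigma/\mu$ are small.

The guarantee does not need independence. It holds whenever demand has conditional mean $\mu$ and time-average variance $\sigma^2$. Against this larger class, and under an explicit bound on $\sigma/\mu$, the policy is within 4.1% of minimax optimal for every lead time and cost ratio. In the same class, with $\sigma/\mu$ small enough, the worst-case cost of base-stock policies grows at least like $\sqrt l$. When negative orders are allowed, we extend the guarantee to partial backorders and forecastable demand.

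*Key words:* Inventory management, lost sales, robust optimization, closed form, zero-sum game

## 1. Introduction

Li, Liang, Fu and Teo (2023) model robust inventory control as a zero-sum game between a firm and Nature. Under backorders, their value increases with the lead time. Under lost sales, they restrict the firm to base-stock policies and Nature to two-point distributions. For a sufficiently high penalty, they then arrive at Scarf's value $\sigma\sqrt{uh}$, in which the lead time does not appear.

This invariance suggests a question. If the restrictions on the firm, on Nature and on the penalty are all removed, what is the most that $l$ periods of lead time can cost, relative to Scarf's value? The optimal lost-sales policy depends on the whole pipeline, so an exact answer may seem unlikely. We show that the answer has a closed form for every $l$, as does a policy that guarantees it.

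### 1.1 Literature Review

Scarf (1958) solved the problem with zero lead time. For positive lead times and iid demands, two general bounds follow from known results. First, Janakiraman et al. (2007) showed that the optimal lost-sales cost is at most the optimal backorder cost, which gives $\sigma\sqrt{(l+1)uh}$. Second, a constant order policy (Goldberg et al. 2016, Xin and Goldberg 2016, Bu et al. 2020) behaves like a queue, and Kingman's (1962) inequality gives $\sigma\sqrt{2uh}$. Our bound is strictly smaller than both for every $l\ge1$. With $\rho=\sigma/\mu$ and $u\ge\rho^2h$, Daley's (1977) inequality refines the second bound to $\sigma\sqrt{2uh-\rho^2h^2}$. Ours is smaller whenever $u>(l+2)\rho^2h/2$.

Projected inventory level policies (van Jaarsveld and Arts 2021, Moradi et al. 2025) and the approximation guarantees in Hu (2026) require a known demand law. In the robust model of Xin and Goldberg (2022), demand itself is a martingale, whereas our demands are martingale differences around a fixed mean.

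Several ingredients of our analysis have precedents. Weighted inventory positions appear in dual sourcing (Sheopuri et al. 2010) and under order crossover (Wang 2026). Morton (1969) and Zipkin (2008) showed that the optimal lost-sales order is more sensitive to recent orders than to older ones, and our weights follow this pattern. Our upper bound extends Kingman's squaring argument to the pipeline. Our lower bounds use weak duality and the fact, central to Goldberg et al. (2016), that deliveries within a lead time are fixed in advance. We do not use the lost-sales equilibrium of Li et al. (2023) or their conjecture that two-point distributions suffice.

### 1.2 Our Contributions

- We introduce the *averaging policy* and derive an exact identity for its cost. For all parameter values, this gives the guarantee $\sigma\sqrt{2uh(l+1)/(l+2)}$, together with separate guarantees on inventory and lost sales (Proposition 1).
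- We show that no smaller constant holds uniformly in the parameters, even for iid two-point demands known to the firm (Proposition 2 and Corollary 1).
- We let the volatility of demand depend on the past. Under explicit bounds on $\rho$, the averaging policy is then within 4.1% of minimax optimal, while base-stock policies can be worse by an arbitrarily large factor (Propositions 3 and 4).
- Allowing negative orders, we give one formula that connects lost sales with backorders (Proposition 5).

All proofs are in the Appendix.

## 2. The Lost-Sales Model with Constant Lead Time

### 2.1 System Dynamics

In period $t$, the order $Q_{t-l}$ arrives, the firm orders $Q_t\ge0$, and then the demand $\theta_t\ge0$ is realized. The leftover inventory $I_t$ and the lost sales $J_t$ are determined by

$$I_t-J_t=I_{t-1}+Q_{t-l}-\theta_t,\qquad I_t,J_t\ge0,\qquad I_tJ_t=0. \tag{2.1}$$

Sales are $W_t=\theta_t-J_t$. The system starts empty, so $I_0=0$ and $Q_t=0$ for $t\le0$.

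Let $\mathcal F_t$ be generated by $\theta_1,\dots,\theta_t$ and any independent randomization of the firm. A policy $\mathcal P$ chooses $Q_t$ as an $\mathcal F_{t-1}$-measurable variable. Under the demand law $F$, its time-average cost is

$$M(\mathcal P|F)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[hI_t+uJ_t],$$

where $h,u>0$. In Li et al. (2023), $u$ is the profit margin $p-c$. Throughout, we write

$$n=l+1,\qquad N=\frac{n(n+1)}2,\qquad \gamma=\frac{n}{2(n+1)}.$$

### 2.2 Unknown Demand Distribution

Fix $\mu,\sigma>0$. Let $\Omega$ be the set of nonnegative iid demand processes with mean $\mu$ and variance $\sigma^2$. Let $\Omega_M\supset\Omega$ be the set of nonnegative square-integrable processes with

$$E[\theta_t|\mathcal F_{t-1}]=\mu,\qquad \lim_{T\to\infty}\frac1T\sum_{t=1}^TE(\theta_t-\mu)^2=\sigma^2.$$

In $\Omega_M$, the past does not help to forecast the level of demand, but it may affect the volatility. The firm's minimax costs are

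$$Z=\inf_{\mathcal P}\sup_{F\in\Omega}M(\mathcal P|F),\qquad Z_M=\inf_{\mathcal P}\sup_{F\in\Omega_M}M(\mathcal P|F).$$

### 2.3 A Closed-Form Policy

The *averaging policy* with level $s\ge0$ orders $Q_1=s/n$ and thereafter

$$Q_{t+1}=\frac{W_t+Q_t+Q_{t-1}+\dots+Q_{t-l+1}}{l+1}. \tag{2.2}$$

Its orders are nonnegative, and it does not need to observe lost demand. A base-stock policy would order $W_t$ instead.

Since $I_t-I_{t-1}=Q_{t-l}-W_t$, rule (2.2) holds a weighted inventory position constant:

$$I_{t-1}+Q_{t-l}+2Q_{t-l+1}+\dots+nQ_t=s\qquad(t\ge1). \tag{2.3}$$

Thus a unit that is $k$ periods from delivery counts $k+1$ times. In particular, inventories and orders lie in $[0,s]$.

The analysis rests on one identity. Take constants $a,\delta$ with $s=a+N(\mu-\delta)$, and put $r=\mu-\delta$. Define

$$x_{t,0}=I_{t-1}-a+\sum_{m=0}^{l}(Q_{t-m}-r),\qquad x_{t,k}=\sum_{m=0}^{l-k}(Q_{t-m}-r)\quad(1\le k\le l),$$

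and let $V_t=\frac12\sum_{k=0}^lx_{t,k}^2$.

**Lemma 1** *Under the averaging policy, for every demand path and with $d_t=\theta_t-\mu$,*

$$\delta I_t+aJ_t+V_{t+1}-V_t=a\delta+\gamma d_t^2-x_{t,0}d_t-N\Big(Q_{t+1}-r-\frac{d_t}{n+1}\Big)^2. \tag{2.4}$$

The term $x_{t,0}d_t$ has mean zero, and the last term can only reduce the cost. This leads to our main guarantee.

**Proposition 1** *i) Let $a,\delta>0$ satisfy $a\delta=\gamma\sigma^2$. For every $F\in\Omega_M$, the averaging policy with level $[a+N(\mu-\delta)]^+$ satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TEI_t\le a,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^TEJ_t\le\delta.$$

*ii) For every $F\in\Omega_M$, the averaging policy with level*

$$s^*=\left[N\mu+\sigma\sqrt\gamma\left(\sqrt{\frac uh}-N\sqrt{\frac hu}\right)\right]^+ \tag{2.5}$$

*has cost at most*

$$\bar Z=\sigma\sqrt{\frac{2(l+1)}{l+2}\,uh}. \tag{2.6}$$

*Hence $Z\le Z_M\le\bar Z$.*

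Part i) lets a firm guarantee a fill rate of $1-\delta/\mu$ while holding at most $\gamma\sigma^2/\delta$ units on average. Setting $l=0$ in (2.5) and (2.6) recovers Scarf's formulas.

## 3. Nature's Strategies

If $u\ge\rho^2h$, Scarf's distribution forces a cost of at least $\sigma\sqrt{uh}$ in every period, so $Z\ge\sigma\sqrt{uh}$. We now construct demands that exploit the lead time. Each lower bound below holds even if the firm knows the demand law.

### 3.1 Independent Demands

Nature can use rare, deep drops in demand. After a drop, the firm cannot reduce its deliveries for a full lead time.

**Proposition 2** *If $N\rho^2h\le u<nh$, there is a two-point law $F\in\Omega$ under which every policy costs at least $\left(1-\frac{u}{nh}\right)\bar Z$.*

Letting $u/h\to0$ with $\rho^2=u/(Nh)$ answers the question posed in the Introduction.

**Corollary 1** *For every $l\ge1$,*

$$\sup_{\mu,\sigma,u,h>0}\frac{Z}{\sigma\sqrt{uh}}=\sqrt{\frac{2(l+1)}{l+2}}.$$

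*The same holds with $Z$ replaced by $Z_M$ or by $\sup_{F\in\Omega}\inf_{\mathcal P}M(\mathcal P|F)$.*

### 3.2 Demands with Changing Volatility

Proposition 2 is strongest when $u$ is small relative to $nh$, which lies outside the range $u\ge lh$ of Li et al. (2023). In $\Omega_M$, Nature can come close to $\bar Z$ at any cost ratio. It divides time into blocks of $n$ periods. Within a block, it plays a random run of high demands, and it holds demand at $\mu$ after the first low one. Let

$$\kappa=2-\frac1n\sum_{k=1}^n\frac1k.$$

**Proposition 3** *Suppose that*

$$\rho\,\big(lh+\max\{h,\,lu/n\}\big)\le\sqrt{\kappa uh}. \tag{3.1}$$

*Then there is an $F\in\Omega_M$ under which every policy costs at least $\sigma\sqrt{\kappa uh}$. Consequently,*

$$Z_M\le\bar Z\le\sqrt{384/355}\;Z_M<1.041\,Z_M.$$

Condition (3.1) serves only to keep Nature's demands nonnegative.

### 3.3 Base-Stock vs. Averaging Policies

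In the Markov chain of Li et al. (2023), a stockout is followed by $l$ periods in which sales do not depend on demand. In $\Omega_M$, Nature can switch off the variance in those periods and spend it in the others.

**Proposition 4** *If $\rho^2h(u+nh)\le u(u+h)$, there is an $F\in\Omega_M$ under which every base-stock policy costs at least*

$$\sigma\sqrt{uh\left(1+\frac{lh}{u+h}\right)}. \tag{3.2}$$

The bound (3.2) exceeds $\bar Z$ exactly when $u<nh$. For fixed $u$ and $h$, its ratio to $\bar Z$ grows like $\sqrt l$. Lost sales alone therefore do not protect a base-stock policy from long lead times when volatility can change.

## 4. Numerical Illustration

Table 1 evaluates the closed forms. The first four rows do not depend on $u$ or $h$.

**Table 1** Bounds on $Z_M/(\sigma\sqrt{uh})$

| | $l=1$ | $l=2$ | $l=3$ | $l=4$ | $l=9$ |
|---|---|---|---|---|---|
| Upper bound (Proposition 1) | 1.155 | 1.225 | 1.265 | 1.291 | 1.348 |
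| Lower bound (Proposition 3) | 1.118 | 1.179 | 1.216 | 1.242 | 1.307 |
| Gap | 3.3% | 3.9% | 4.0% | 3.9% | 3.2% |
| Reduction from Kingman's $\sqrt2$ | 18.4% | 13.4% | 10.6% | 8.7% | 4.7% |
| $\rho$ allowed by (3.1) at $u/h=4$ | 0.74 | 0.50 | 0.40 | 0.34 | 0.20 |

For example, let $\mu=100$, $\sigma=30$, $u=4$, $h=1$ and $l=2$. The level $s^*\approx581.6$ guarantees a cost of at most 73.5, compared with 84.9 from Kingman's bound. No policy can guarantee less than 70.7 over $\Omega_M$.

## 5. Applications and Extensions

### 5.1 A Warehouse with Expedited Delivery

Li et al. (2023, Section 5.2) consider a warehouse that covers shortfalls through an immediate backup supplier. This is system (2.1), with $u$ equal to the expediting premium. Suppose that the retailers' total order is iid over time, with any correlation across retailers. Proposition 1 then bounds both the warehouse inventory and the expedited volume, using only the mean and variance of that total.

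### 5.2 Partial Backorders and Forecasts

Now let $J_t$ be the unmet demand at the end of period $t$, charged at $u$ per unit. A fraction $\lambda\in[0,1]$ of it leaves and the rest waits. The balance in (2.1) becomes

$$I_t-J_t=I_{t-1}-(1-\lambda)J_{t-1}+Q_{t-l}-\theta_t. \tag{5.1}$$

Lost sales correspond to $\lambda=1$ and backorders to $\lambda=0$. *In this subsection, orders may be negative*, and they enter (5.1) as written.

Let demand be any square-integrable process whose conditional means the firm knows. The forecast revisions in period $t$ form the vector $e_t$ with entries

$$e_{t,k}=\sum_{m=0}^k\big(E[\theta_{t+m}|\mathcal F_t]-E[\theta_{t+m}|\mathcal F_{t-1}]\big),\qquad 0\le k\le l.$$

For $y\in\mathbb R^m$, define

$$G_m(y)=\frac1{2(2-\lambda)}\left[\sum_ky_k^2-\frac{\lambda}{2-\lambda+\lambda m}\Big(\sum_ky_k\Big)^2\right].$$

Finally, put $g(k)=(1+2k)/(1+\lambda k)$ and $\kappa_\lambda=\frac1n\sum_{k=0}^lg(k)$.

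**Proposition 5** *Consider system (5.1) with negative orders allowed.*

*i) If $\Gamma>0$ and $\limsup_T\frac1T\sum_{t\le T}EG_n(e_t)\le\Gamma$, the linear rule (A.2) in the Appendix has cost at most $2\sqrt{uh\Gamma}$.*

*ii) In particular,*

$$Z_M\le\sigma\sqrt{g(l/2)\,uh}=\sigma\sqrt{\frac{2(l+1)}{2+\lambda l}\,uh}.$$

*iii) If $\rho\,\big(lh+\max\{h,\,lu/(1+\lambda l)\}\big)\le\sqrt{\kappa_\lambda uh}$, then $Z_M\ge\sigma\sqrt{\kappa_\lambda uh}$.*

The upper bound evaluates $g$ at the average of $0,\dots,l$, and the lower bound averages $g$ over these points. Under backorders, $g$ is linear and both equal $\sigma\sqrt{(l+1)uh}$. For $\lambda>0$, the upper bound stays below $\sigma\sqrt{2uh/\lambda}$ at every lead time.

## 6. Conclusion

A lead time of $l$ periods raises Scarf's cost by a factor of at most $\sqrt{2(l+1)/(l+2)}$, and this constant is sharp for each $l$. The firm obtains the guarantee by averaging its latest sales with its last $l$ orders. We have not determined $Z$ or $Z_M$ exactly at fixed parameters. Under (3.1), our bounds locate $Z_M$ within 4.1%. For iid demands and high penalties, they leave the wider interval from $\sigma\sqrt{uh}$ to $\bar Z$.

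## References

Bu, J., Gong, X., and Yao, D. (2020). Constant-order policies for lost-sales inventory models with random supply functions: Asymptotics and heuristic. *Operations Research*, 68(4):1063–1073.

Daley, D. J. (1977). Inequalities for moments of tails of random variables, with a queueing application. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 41:139–143.

Goldberg, D. A., Katz-Rogozhnikov, D. A., Lu, Y., Sharma, M., and Squillante, M. S. (2016). Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Mathematics of Operations Research*, 41(3):898–913.

Hu, M. (2026). A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. *arXiv:2610.34576*.

Janakiraman, G., Seshadri, S., and Shanthikumar, J. G. (2007). A comparison of the optimal costs of two canonical inventory systems. *Operations Research*, 55(5):866–875.

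Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324.

Li, Z., Liang, G., Fu, Q., and Teo, C.-P. (2023). Base-stock policies with constant lead time: Closed-form solutions and applications. *Working Paper*.

Moradi, P., Arts, J., and Drent, M. (2025). A uniform bound for projection and constant order policies in the lost-sales inventory system. *arXiv:2504.10132*.

Morton, T. E. (1969). Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Review*, 11(4):572–596.

Scarf, H. (1958). A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*, 201–209.

Sheopuri, A., Janakiraman, G., and Seshadri, S. (2010). New policies for the stochastic inventory control problem with two supply sources. *Operations Research*, 58(3):734–745.

van Jaarsveld, W. and Arts, J. (2021). Projected inventory level policies for lost sales inventory systems: Asymptotic optimality in two regimes. *arXiv:2101.07519*.

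Wang, T. (2026). Stochastic leadtimes and order crossover: A damped response to a weighted inventory position. *arXiv:2611.36852*.

Xin, L. and Goldberg, D. A. (2016). Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research*, 64(6):1556–1565.

Xin, L. and Goldberg, D. A. (2022). Distributionally robust inventory control when demand is a martingale. *Mathematics of Operations Research*, 47(3):2387–2414.

Zipkin, P. (2008). On the structure of lost-sales inventory models. *Operations Research*, 56(4):937–944.

## Appendix: Technical Proofs

### Proof of Lemma 1:

Fix $t$. Write $x_k=x_{t,k}$, $d=d_t$, $i=I_t-a$, $j=J_t-\delta$ and $q=Q_{t+1}-r$. By (2.3), $\sum_kx_{t,k}=s-a-Nr=0$ in every period. The definitions give

$$(x_{t+1,0},\dots,x_{t+1,l})=(i+x_1,\,x_2,\dots,x_l,\,0)+q\,(1,\dots,1).$$

Summing the coordinates yields $0=i-x_0+nq$, that is, $x_0=i+nq$. The vector on the left is orthogonal to $(1,\dots,1)$, so

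$$2V_{t+1}=(i+x_1)^2+\sum_{k=2}^lx_k^2-nq^2.$$

Hence $2(V_{t+1}-V_t)=i^2+2ix_1-x_0^2-nq^2$.

The balance (2.1) reads $i-j=x_0-x_1-d$, so $j=x_1+d-nq$. Therefore

$$\begin{aligned}2(V_{t+1}-V_t)-2ij&=i^2+2inq-x_0^2-nq^2-2id\\&=-n(n+1)q^2+2nqd-2x_0d\\&=2\gamma d^2-2x_0d-2N\Big(q-\frac d{n+1}\Big)^2.\end{aligned}$$

Finally, $I_tJ_t=0$ gives $-ij=\delta I_t+aJ_t-a\delta$. Q.E.D.

### Proof of Proposition 1:

If $a+N(\mu-\delta)<0$, then $\delta>\mu$. Level zero never orders, so it holds no inventory and loses $\mu<\delta$ per period on average. We may thus assume that $s=a+N(\mu-\delta)\ge0$.

Let a bar denote the expected average over periods $1,\dots,T$. The variable $x_{t,0}$ is bounded and $\mathcal F_{t-1}$-measurable, so $E[x_{t,0}d_t]=0$. Averaging (2.4) and using $V_{T+1}\ge0$ gives

$$\delta\bar I+a\bar J\le a\delta+\gamma\sigma^2+o(1)=2a\delta+o(1).$$

Inventories and orders are bounded. Hence (2.3) gives $\bar I+N\bar Q=s+o(1)$, and (2.1) gives $\bar Q=\mu-\bar J+o(1)$. Together these yield

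$$\bar I-a=N(\bar J-\delta)+o(1).$$

The two displays imply $(N\delta+a)(\bar J-\delta)\le o(1)$. This proves both bounds in i).

For ii), take $a=\sigma\sqrt{\gamma u/h}$ and $\delta=\sigma\sqrt{\gamma h/u}$. The level is then $s^*$, and $ha+u\delta=2\sigma\sqrt{\gamma uh}=\bar Z$. Q.E.D.

### A Lower Bound for All Policies

We state the next lemma for system (5.1). It covers lost sales by taking $\lambda=1$, and it holds whether or not orders may be negative.

**Lemma 2** *Let $(w_t)$ be adapted and uniformly bounded, and put $\hat w_t=E[w_{t+1}|\mathcal F_t]$. Suppose that $\hat w_t-w_t\le h$ and $w_t-(1-\lambda)\hat w_t\le u$ for all $t$, and that $E[w_t|\mathcal F_{t-n}]=0$ for $t\ge n$. Then every policy costs at least $\liminf_T\frac1T\sum_{t\le T}E[w_t\theta_t]$.*

*Proof.* We may assume that the cost is finite. Then $I_t$ and $J_t$ are integrable, and by (5.1) so is $Q_{t-l}$. The delivery $Q_{t-l}$ is zero for $t<n$ and $\mathcal F_{t-n}$-measurable otherwise, so $E[w_tQ_{t-l}]=0$. Multiplying (5.1) by $w_t$ and summing gives

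$$\sum_{t=1}^TE[w_t\theta_t]=\sum_{t=1}^TE\big[(\hat w_t-w_t)I_t+(w_t-(1-\lambda)\hat w_t)J_t\big]-E\big[\hat w_T(I_T-(1-\lambda)J_T)\big].$$

The sum on the right is at most $\sum_{t\le T}E[hI_t+uJ_t]$. Since the cost is finite, $E[I_T+J_T]$ is bounded along a subsequence. Divide by $T$ and pass to the limit along it. Q.E.D.

### Proof of Proposition 2:

Since $0<u/h<n$, there is a $\beta\in(0,1)$ with

$$\sum_{k=1}^n\big(1-(1-\beta)^k\big)=\frac uh. \tag{A.1}$$

The left side is at most $N\beta$, so $\beta\ge u/(Nh)\ge\rho^2$. Let demand equal $L=\mu-\sigma\sqrt{(1-\beta)/\beta}$ with probability $\beta$, and $H=\mu+\sigma\sqrt{\beta/(1-\beta)}$ otherwise. Then $L\ge0$, so this law is in $\Omega$.

Let $B_{t,k}$ indicate that a low demand occurred in one of the periods $t-k+1,\dots,t$, and set

$$w_t=u-h\sum_{k=1}^nB_{t,k}.$$

Clearly $w_t\le u$. Since $B_{t+1,k+1}\ge B_{t,k}$, we have $w_{t+1}\le w_t+h$. For $t\ge n$, $w_t$ is independent of $\mathcal F_{t-n}$ and has mean zero by (A.1). Thus Lemma 2 applies with $\lambda=1$.

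On the event $B_{t,k}=0$ we have $\theta_t=H$. Hence, for $t\ge n$,

$$\begin{aligned}E[w_t\theta_t]&=h\sum_{k=1}^nE[(1-B_{t,k})(\theta_t-\mu)]=h(H-\mu)\sum_{k=1}^n(1-\beta)^k\\&=(nh-u)(H-\mu)\ge(nh-u)\,\sigma\sqrt{\frac u{Nh}}=\Big(1-\frac u{nh}\Big)\bar Z.\end{aligned}$$

The last step uses $\bar Z=n\sigma\sqrt{uh/N}$. Q.E.D.

### Proof of Propositions 3 and 5 iii):

We treat a general $\lambda$, noting that $\kappa_1=\kappa$. For $1\le m\le n$, put

$$h_m=h\big(1+\lambda(m-1)\big),\qquad \pi_m=\frac{h_m}{u+h_m},$$

and let $\pi_{n+1}=1$. The sequence $\pi_m$ is nondecreasing.

Divide time into blocks of $n$ periods, and label the periods of each block $m=n,n-1,\dots,1$ in chronological order. Each block has its own independent uniform variable $U$ on $[0,1]$. Let $X_m=\mathbf 1\{U\le\pi_m\}/\pi_m$. As $m$ decreases, $X_m$ is a martingale started at $X_{n+1}=1$. With $\eta=\sigma/\sqrt{\kappa_\lambda uh}$, define in the period labeled $m$

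$$\theta=\mu+\eta mh\,(X_m-X_{m+1}),\qquad w=mh\,(X_m-1).$$

The demands observed so far in a block determine the values of $X$ so far, and conversely. Hence $w$ is adapted and demand has conditional mean $\mu$.

Demand falls below $\mu$ by at most $\eta mh/\pi_{m+1}$. This equals $\eta nh$ for $m=n$. For $m\le l$, it equals $\eta\,(mh+mu/(1+\lambda m))$, which increases in $m$. The assumed bound on $\rho$ therefore makes demand nonnegative.

Next, $E(X_m-X_{m+1})^2=1/\pi_m-1/\pi_{m+1}$, and $1/\pi_m-1=u/h_m$ for $m\le n$. Summation by parts gives

$$\sum_{m=1}^nm^2h^2E(X_m-X_{m+1})^2=\sum_{m=1}^n(2m-1)\frac{uh^2}{h_m}=n\kappa_\lambda uh.$$

The average variance is thus $\eta^2\kappa_\lambda uh=\sigma^2$, so the process is in $\Omega_M$. By orthogonality of martingale increments, the block average of $E[w\theta]$ is $\eta\kappa_\lambda uh=\sigma\sqrt{\kappa_\lambda uh}$.

We now check the conditions of Lemma 2. We have $\hat w=(m-1)h(X_m-1)$. This also holds for $m=1$, because the next block is independent. Therefore

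$$\hat w-w=h(1-X_m)\le h,\qquad w-(1-\lambda)\hat w=h_m(X_m-1)\le u.$$

Period $t-n$ precedes the block containing $t$, so $E[w_t|\mathcal F_{t-n}]=0$. Lemma 2 gives the lower bound $\sigma\sqrt{\kappa_\lambda uh}$.

It remains to bound the gap when $\lambda=1$. Let $C_n=(n+1)\sum_{k\le n}1/k-2n$. Then

$$\frac{\sigma^2\kappa uh}{\bar Z^2}=\frac{(n+1)\kappa}{2n}=1-\frac{C_n}{2n^2}.$$

We claim that $C_n\le\frac{29}{192}n^2$. This holds for $C_2=1/2$, $C_3=4/3$ and $C_4=29/12$. For $n\ge4$,

$$C_{n+1}-C_n=\sum_{k=2}^{n+1}\frac1k\le\frac{29}{192}(2n+1).$$

Indeed, the inequality holds at $n=4$, and each later step adds at most $1/6$ on the left and $29/96$ on the right. The claim follows by induction, so the ratio above is at least $355/384$. Q.E.D.

### Proof of Proposition 4:

Call period 1 active. In an active period, demand is $\mu+\eta u$ with probability $h/(u+h)$ and $\mu-\eta h$ otherwise, where

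$$\eta=\sigma\sqrt{\frac{u+nh}{uh(u+h)}}.$$

After a low demand, the next period is active. After a high demand, the next $l$ demands equal $\mu$, and the following period is active.

The conditional mean is always $\mu$, and the assumption on $\rho$ gives $\eta h\le\mu$. By the elementary renewal theorem, active periods have frequency $(u+h)/(u+nh)$. Each has conditional variance $\eta^2uh$, so the process is in $\Omega_M$. High demands have frequency $h/(u+nh)$.

Under base-stock level $s$, we have $I_{t-1}+Q_{t-l}+\dots+Q_t=s$. Hence sales in any $n$ consecutive periods are at most $s$. Each high demand starts a window of $n$ periods with total demand $n\mu+\eta u$, and these windows are disjoint. Thus

$$\bar J\ge\frac h{u+nh}(n\mu+\eta u-s)-o(1).$$

Averaging the base-stock equation and (2.1) gives $\bar I=s-n\mu+n\bar J+o(1)$. Therefore

$$h\bar I+u\bar J=h(s-n\mu)+(u+nh)\bar J+o(1)\ge\eta uh-o(1),$$

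and $\eta uh$ equals (3.2). Q.E.D.

### Proof of Proposition 5 i) and ii):

The matrix $A_m=(2-\lambda)\mathbf I_m+\lambda\mathbf 1\mathbf 1^\top$ is positive definite, and $G_m(y)=\frac12y^\top A_m^{-1}y$. Hence

$$G_m(y)=\max_{z\in\mathbb R^m}\Big\{-\sum_ky_kz_k-\sum_kz_k^2-\lambda\sum_{k<k'}z_kz_{k'}\Big\},$$

with maximizer $z=-A_m^{-1}y$.

Let $a=\sqrt{\Gamma u/h}$ and $\delta=\sqrt{\Gamma h/u}$. For $0\le k\le l$, define

$$y_{t,k}=I_{t-1}-(1-\lambda)J_{t-1}+\sum_{m=0}^k\big(Q_{t-l+m}-E[\theta_{t+m}|\mathcal F_{t-1}]\big)+(1+\lambda k)\delta-a.$$

The order $Q_t$ enters only $y_{t,l}$. Choose it as the unique solution of

$$(2+\lambda l)\,y_{t,l}=\lambda\sum_{k=0}^ly_{t,k}. \tag{A.2}$$

By induction, each $y_t$ is square-integrable. Equation (A.2) says that the last coordinate of $A_n^{-1}y_t$ vanishes. Therefore $G_n(y_t)=G_l(y_{t,0},\dots,y_{t,l-1})$.

Put $v=y_t-e_t$, $i=I_t-a$ and $j=J_t-\delta$. By (5.1), $v_0=i-j$ and $y_{t+1,k}=v_{k+1}+\lambda j$ for $k<l$. Fixing $z_0=j$ in the maximum gives

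$$G_n(v)\ge-v_0j-j^2+G_l(v_1+\lambda j,\dots,v_l+\lambda j)=-ij+G_n(y_{t+1}).$$

The vector $y_t$ is $\mathcal F_{t-1}$-measurable and $E[e_t|\mathcal F_{t-1}]=0$, so $EG_n(v)=EG_n(y_t)+EG_n(e_t)$. Using $I_tJ_t=0$, we obtain

$$E[\delta I_t+aJ_t]\le a\delta+EG_n(e_t)+EG_n(y_t)-EG_n(y_{t+1}).$$

Since $G_n\ge0$, the long-run average of the left side is at most $2\Gamma$. Also, $\delta I_t+aJ_t=\sqrt{\Gamma/(uh)}\,(hI_t+uJ_t)$. This proves i).

For $F\in\Omega_M$, every forecast of a future demand equals $\mu$, and every entry of $e_t$ equals $\theta_t-\mu$. Hence $G_n(e_t)=n(\theta_t-\mu)^2/(2(2+\lambda l))$. Taking $\Gamma=n\sigma^2/(2(2+\lambda l))$ gives a single rule that proves ii) for all $F\in\Omega_M$. Q.E.D.
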